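# Optimal Robustness of Closed-Form Centers and Its Applications to Diffusion Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A center that can be read off from a few averages of the data is cheap to compute and to update. The *t*-center of a total Bregman divergence is of this kind, and its influence function is known to be bounded. In this paper, we determine how robust such centers can be. We first bound the bias of the *t*-center at every contamination level $\varepsilon<1$, for generators whose gradient has convex range. The bound is exact in dual coordinates when the gradient is onto.

We then consider all centers that are functions of $N$ averages. Take populations in $\mathbb R^d$ with covariance at most $I$ and mean in a ball of radius $R\ge\sqrt d$, and let $\varepsilon$ be bounded away from $1/2$. With $L=\varepsilon(1+\sqrt d/\log N)$, the least possible bias is of order $L+\sqrt L$, and of order $L$ for centrally symmetric populations. The lower bounds hold for every $N\ge2$, and the matching constructions need $N\ge\mathrm{poly}(d)\log 2R$.

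For $n\times n$ positive definite tensors with $n\ge2$, no such center is both $SL(n)$-equivariant and of finite Riemannian bias. For populations of unit radius located within distance $R\ge1$ of the identity, and $\varepsilon\le1/2$, the least error is $(R-h^{-1}N\log\frac1\varepsilon)_++O_n(N+\log\frac1\varepsilon+\log 2R)$, where $h=\sqrt{n(n^2-1)/12}$.

**Index Terms**: Bregman divergence; closed-form center; diffusion tensor; maximum bias; robustness; *t*-center

## I. INTRODUCTION

Interpolation, clustering and segmentation algorithms repeatedly replace a population of vectors or tensors by one representative. This representative should resist outliers and should be inexpensive. Bregman centroids [2] need only one pass of averaging but are in general sensitive to outliers. The Riemannian median [3] is resistant, but it is computed by revisiting the data many times.

Vemuri, Liu, Amari and Nielsen [1] combined the two properties by means of the total Bregman divergence (TBD). They showed that its *t*-center has a closed form and a bounded influence function [1, Theorems III.1 and III.2], and the center was later used for shape retrieval [4]. Nock, Nielsen and Amari [5, Lemma 4] extended the robustness to conformal divergences and to noninfinitesimal contamination, assuming a uniform lower bound on the Hessian. Influence functions of TBD means and medians of matrices were derived in [6], [7]. These results show that the influence is finite. They leave open how small the bias of a closed-form center can be made. Estimators with dimension-free bias are known [8], [9], but they examine the data in all directions and are not built from a short list of fixed averages.

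In this work, we strengthen the robustness theorem of [1] in three ways.

First, we replace the influence bound by a sharp formula for the maximum bias, with no curvature assumption. For the square loss, the formula shows that the bias is about $\varepsilon\sqrt d$ for a standardized population, and that the sensitivity grows quadratically with the distance from the origin.

Second, we construct closed-form centers that improve on both defects, and we prove that no center using the same number of averages does better by more than a constant factor. For symmetric populations with bounded covariance and $N\ge \mathrm{poly}(d)\log 2R$, the optimal bias is of order $\varepsilon(1+\sqrt d/\log N)$ throughout a ball of radius $R\ge\sqrt d$. We also find the optimal order without symmetry.

Third, we treat symmetric positive definite (SPD) tensors of size $n\ge2$. Here closed form, $SL(n)$ equivariance and finite bias turn out to be incompatible. In particular, the total Kullback–Leibler (*tKL*) center used in [1] is not robust. On a bounded range robustness can be restored, and we find the number of averages needed, including its leading constant for small $\varepsilon$ and wide ranges.

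Several ideas are borrowed. The lower bound in $\mathbb R^d$ combines the two-point argument of robust statistics [10] with Pisier's inequality [11]. The construction adapts Bourgain's sparse trigonometric example showing that this inequality is sharp [12], [13]. Bahmani [9] used characteristic functions for robust mean estimation, with a continuum of frequencies, and our coarse localization follows multiscale phase estimation [14]. The tensor bounds use the volume and random coding arguments of coding theory.

The paper proceeds as follows. Section II defines closed-form centers and shows when two populations can be confused. Section III computes the bias of the *t*-center, and Section IV finds the optimal centers in $\mathbb R^d$. Section V treats SPD tensors, and Section VI concludes.

## II. CLOSED-FORM CENTERS

### A. Definition and Examples

A *population* on a space $X$ is a finitely supported probability measure, that is, a weighted finite set of any cardinality. An *$\varepsilon$-contamination* of $P$ is $(1-\varepsilon)P+\varepsilon H$, where $H$ is any population. We write $|\cdot|$ for the Euclidean norm and $x'$ for the transpose.

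**Definition II.1:** A *closed-form center of size $N$* is a map
$$T(P)=\Phi\Big(\int\psi\,dP\Big),\tag{1}$$
where $\psi:X\to\mathbb R^N$ is Borel and $\Phi:\mathbb R^N\to X$ is arbitrary. We call $\int\psi\,dP$ the *summary* of $P$.

Thus the data enter only through $N$ averages fixed in advance. The map $\Phi$ may involve an optimization that does not see the data again, as the inversion of $\nabla f$ does for a general Bregman centroid.

Let $X\subset\mathbb R^d$ be open and convex, and let $f$ be strictly convex and differentiable on $X$. By invariance of domain, $\nabla f$ is a homeomorphism onto an open set $Y$. We assume that $Y$ is convex, as it is for every Legendre function. The TBD is
$$\delta_f(x,z)=w(z)\big[f(x)-f(z)-\langle x-z,\nabla f(z)\rangle\big],\qquad w(z)=(1+|\nabla f(z)|^2)^{-1/2}.$$
The *t*-center $x^*$ minimizes $\int\delta_f(\cdot,z)\,dP(z)$ and is given by [1]
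$$\nabla f(x^*)=\frac{\int w\nabla f\,dP}{\int w\,dP}.\tag{2}$$
It has size $d+1$, as do the left conformal centers of [5]. The arithmetic, harmonic and log-Euclidean means of tensors are also of the form (1).

### B. Populations With a Common Summary

**Lemma II.2:** Let $\psi$ have size $N$ and let $0<\varepsilon<1$. Among any $m$ populations, at least $\varepsilon^Nm$ have $\varepsilon$-contaminations with one and the same summary.

*Proof:* Let $\mathcal K$ be the convex hull of the values of $\psi$ on the supports of $P_1,\dots,P_m$. Each point of $(1-\varepsilon)\int\psi\,dP_j+\varepsilon\mathcal K$ is the summary of a contamination of $P_j$. This set lies in the polytope $\mathcal K$ and occupies the fraction $\varepsilon^{\dim\mathcal K}\ge\varepsilon^N$ of its volume. Hence some point belongs to at least $\varepsilon^Nm$ of these sets. ∎

Write $\operatorname{osc}g=\sup g-\inf g$. For probability measures $P_1,P_2$, put
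$$\Delta_\psi(P_1,P_2)=\sup\Big\{\int g\,d(P_1-P_2):\ g\in\operatorname{span}(1,\psi_1,\dots,\psi_N),\ \operatorname{osc}g\le1\Big\}.$$

**Lemma II.3:** Two populations with $\Delta_\psi(P_1,P_2)<\varepsilon$ have $\varepsilon$-contaminations with the same summary.

*Proof:* Put $z=\int\psi\,d(P_1-P_2)$, $r=\varepsilon/(1-\varepsilon)$ and $\mathcal K=\operatorname{conv}\psi(X)-\operatorname{conv}\psi(X)$. The conclusion says that $z\in r\mathcal K$. If it fails, a hyperplane properly separates $z$ from $r\mathcal K$. This gives $g=\langle a,\psi\rangle$ with
$$\int g\,d(P_1-P_2)\ge r\operatorname{osc}g,\qquad \int g\,d(P_1-P_2)>-r\operatorname{osc}g.$$
The first inequality makes $\operatorname{osc}g$ finite, and the second excludes constant $g$. Hence $\Delta_\psi\ge r>\varepsilon$, a contradiction. ∎

## III. THE BIAS OF THE *t*-CENTER

**Theorem III.1:** Let $f$ be as in Section II-A. Let $P$ have *t*-center $x^*$, and put $y^*=\nabla f(x^*)$. For $0<\varepsilon<1$, set $\alpha=\frac{1-\varepsilon}{\varepsilon}\int w\,dP$, and let $D$ be the unique positive root of
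$$\alpha D=\sqrt{1+(|y^*|-D)_+^2}.\tag{3}$$
The *t*-centers $\tilde x$ of the $\varepsilon$-contaminations of $P$ have the following properties.

1. They satisfy $\sup|\nabla f(\tilde x)-y^*|\le D$, with equality when $Y=\mathbb R^d$.
2. They lie in a compact subset of $X$.
3. If $f$ is $C^2$ with positive definite Hessian, then $|\tilde x-x^*|\le C\varepsilon$ for all $\varepsilon\le\varepsilon_0<1$, where $C$ depends only on $f$, $P$ and $\varepsilon_0$.

*Proof:* Put $b=\int w\,dH$ and $v=\int w\nabla f\,dH$. The vector $w(1,\nabla f)$ has unit length, so $b>0$ and $b^2+|v|^2\le1$. By (2),
$$\tilde y:=\nabla f(\tilde x)=\frac{\alpha y^*+v}{\alpha+b}.$$
For a unit vector $u$, the Cauchy–Schwarz inequality and (3) give
$$(\alpha+b)\big(\langle u,\tilde y-y^*\rangle-D\big)=\langle u,v\rangle-b(\langle u,y^*\rangle+D)-\alpha D\le|v|+b(|y^*|-D)_+-\alpha D\le0.$$
If $Y=\mathbb R^d$, choose $u$ with $\langle u,y^*\rangle=-|y^*|$ and take one outlier with gradient $\tau u$. Equality holds at $\tau=1/(|y^*|-D)$ when $|y^*|>D$, and in the limit $\tau\to\infty$ otherwise. This proves 1).

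The point $\tilde y$ is a convex combination of $y^*$ and $v/b\in Y$, with weight at least $\alpha/(\alpha+1)$ on $y^*$. If $Y$ contains a ball of radius $r$ about $y^*$, it therefore contains the ball of radius $r\alpha/(\alpha+1)$ about $\tilde y$. Together with 1), this confines $\tilde y$ to a compact subset of $Y$, which proves 2).

One compact set serves for all $\varepsilon\le\varepsilon_0$. Under the hypothesis of 3), $(\nabla f)^{-1}$ is Lipschitz on it. Since $D\le\sqrt{1+|y^*|^2}/\alpha$, claim 3) follows. ∎

The theorem covers $x\log x$, $-\log x$, $e^x$ and $-\log\det$, whose Hessians have no uniform lower bound on their natural domains.

Two examples with $f(x)=|x|^2/2$ show what remains to be gained. For the uniform population on $\{\pm1\}^d$, the bias is exactly $\varepsilon\sqrt{1+d}/(1-\varepsilon)$. For the point mass at $\theta$, it is asymptotic to $\varepsilon(1+|\theta|^2)$ as $\varepsilon\to0$.

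## IV. OPTIMAL CLOSED-FORM CENTERS IN $\mathbb R^d$

### A. The Optimal Bias

Let $\mathcal P$ be the class of populations with covariance at most $I$ whose mean $\theta(P)$ has norm at most $R$. Let $\mathcal S\subset\mathcal P$ consist of those that are symmetric about their mean. For either class $\mathcal C$, define
$$B_N(\mathcal C)=\inf_{T\text{ of size }N}\ \sup_{P\in\mathcal C,\ H}\big|T((1-\varepsilon)P+\varepsilon H)-\theta(P)\big|.$$

**Theorem IV.1:** There are absolute constants $c,C>0$, and for each $\varepsilon_0<1/2$ a constant $K$, with the following property. Let $d\ge1$, $R\ge\sqrt d$ and $0<\varepsilon\le\varepsilon_0$, and put
$$L=\varepsilon\Big(1+\frac{\sqrt d}{\log N}\Big).$$
For every $N\ge2$,
$$B_N(\mathcal S)\ge cL,\qquad B_N(\mathcal P)\ge c(L+\sqrt L).\tag{4}$$
If $N\ge K(2d)^C\log 2R$, then
$$B_N(\mathcal S)\le KL,\qquad B_N(\mathcal P)\le K(L+\sqrt L).\tag{5}$$

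In this range of $N$, the dimension-free orders $\varepsilon$ and $\sqrt\varepsilon$ are therefore reached exactly when $\log N$ is at least of order $\sqrt d$.

Some dependence on $R$ is unavoidable. Lemma II.2, applied to point masses on finer and finer grids in the ball, gives $B_N(\mathcal S)\ge R\,\varepsilon^{N/d}$.

We prove (5) in Sections IV-B and IV-C, and (4) in Section IV-D.

### B. Trigonometric Test Functions

Let $\sigma$ be uniform on $\{\pm1\}^d$, and define
$$S_v(x)=\mathbb E[\langle v,\sigma\rangle\sin\langle\sigma,x\rangle]=\sum_jv_j\sin x_j\prod_{l\ne j}\cos x_l.$$
Like $w(x)\langle v,x\rangle$ for the square loss, this is a bounded substitute for $\langle v,x\rangle$. We write $\partial_u$ for the derivative in the direction $u$.

**Lemma IV.2:** For all $v,x$ and every unit vector $u$,
$$|S_v(x)-\langle v,x\rangle|\le|x||\langle v,x\rangle|+\tfrac12\sum_j|v_j|x_j^2,\qquad 0\le1-\partial_uS_u(x)\le\tfrac32|x|^2.$$

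*Proof:* Write $\sin s=s\cos s+r(s)$. The derivative of $r$ is $s\sin s$, so $|r(s)|\le s^2/2$. Hence $S_v(x)$ differs from $W\langle v,x\rangle$ by at most $\frac12\sum|v_j|x_j^2$, where $W=\prod\cos x_l=\mathbb E\cos\langle\sigma,x\rangle$. Also $0\le1-W\le\min(2,|x|^2/2)\le|x|$. This proves the first bound.

For the second, $1-\partial_uS_u(x)=\mathbb E[\langle u,\sigma\rangle^2(1-\cos\langle\sigma,x\rangle)]$. Apply $1-\cos s\le s^2/2$, Cauchy–Schwarz, and $\mathbb E\langle x,\sigma\rangle^4\le3|x|^4$. ∎

The next lemma shows that a single short list of frequencies approximates $e^{iS_v}$ in all directions $v$ at once. Let $\|g\|_{C^2}$ be the supremum of $|\partial_u^jg(x)|$ over all $x$, unit vectors $u$ and $j=0,1,2$.

**Lemma IV.3:** Let $k\ge1$ and $0<\eta\le1$. There are $\nu_1,\dots,\nu_M\in\mathbb Z^d$ with $M\le(2de^k/\eta)^{C}$, where $C$ is absolute, and a finite family $\mathcal G$ of real linear combinations of the functions $e^{i\langle\nu_l,x\rangle}$, with the following property. For each $|v|\le k$, some $G\in\mathcal G$ satisfies
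$$\|G-e^{iS_v}\|_{C^2}\le\eta.\tag{6}$$
Conversely, each $G\in\mathcal G$ satisfies (6) for some $|v|\le k$.

*Proof:* Put $q=2de^k/\eta$. All implied constants are absolute. Let $J$ be Poisson with mean $k$, and let $\sigma_1,\sigma_2,\dots$ be independent copies of $\sigma$, independent of $J$. Set
$$\nu=\sum_{l\le J}\sigma_l,\qquad a_v=e^k\prod_{l\le J}\frac{\langle v,\sigma_l\rangle}{k}.$$
Since $\mathbb E[\langle v,\sigma\rangle e^{i\langle\sigma,x\rangle}]=iS_v(x)$, summation over $J$ gives
$$\mathbb E[a_ve^{i\langle\nu,x\rangle}]=e^{iS_v(x)}.$$

We first truncate. For $|v|\le k$ we have $\mathbb E[a_v^2\mid J]\le e^{2k}$ and $|\nu|\le J\sqrt d$. Thus $Y_v=|a_v|(1+|\nu|)^3$ satisfies
$$\mathbb EY_v^2\le m_2:=e^{2k}d^3\,\mathbb E(1+J)^6\le q^{O(1)}.$$
Put $U=4m_2/\eta$ and $\xi_v(x)=a_v\mathbf 1\{Y_v\le U\}e^{i\langle\nu,x\rangle}$. Then
$$\|\mathbb E\xi_v-e^{iS_v}\|_{C^2}\le\mathbb E[Y_v\mathbf 1\{Y_v>U\}]\le\eta/4.$$
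For $j\le2$, the function $\partial_u^j\xi_v(x)$ is bounded by $U$. It is $U$-Lipschitz in $x$ and $2U$-Lipschitz in the unit vector $u$.

We next discretize. Cauchy–Schwarz gives $\|S_v\|_{C^2}\le2|v|$, so $v\mapsto e^{iS_v}$ is $O(k^2)$-Lipschitz into $C^2$ on $|v|\le k$. Choose a set $\mathcal V$ of $q^{O(d)}$ points of this ball such that every $e^{iS_v}$ is within $\eta/4$ of one with $v\in\mathcal V$. Choose also nets of mesh $\eta/(48U)$ in $[0,2\pi]^d$ and in the unit sphere. These have $q^{O(d)}$ points.

Finally, draw $M$ independent copies of $(J,\sigma_1,\sigma_2,\dots)$, and let $G_v$ be the average of the resulting copies of $\xi_v$. The frequencies do not depend on $v$. For fixed $v,x,u,j$, Hoeffding's inequality gives
$$\Pr\{|\partial_u^j(G_v-\mathbb E\xi_v)(x)|>\eta/4\}\le4\exp(-M\eta^2/128U^2).$$
For a suitable $M=q^{O(1)}$, a union bound yields a draw for which none of these events occurs with $v\in\mathcal V$ and $x,u$ in the nets. Periodicity and the Lipschitz bounds extend the estimate to all $x,u$, with $\eta/2$ in place of $\eta/4$. Take $\mathcal G=\{G_v:v\in\mathcal V\}$ and add the errors. ∎

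### C. Construction of the Center

Fix $1\le k\le\sqrt d$, and set
$$\lambda=\frac{1-2\varepsilon_0}{20},\qquad\eta=\frac{\lambda}{5\sqrt d},\qquad\rho_0=\frac{\sqrt d}{\lambda^2}.$$
Fix a scale $\rho\ge\rho_0$ and take $\mathcal G$ from Lemma IV.3. Let $\Omega=\{\lambda(1+\lambda)^{-l}:0\le l\le l_0\}$, where $l_0\ge0$ is the least integer with $2R\min\Omega\le\pi$.

Given a population $\mu$, call $z\in[-R,R]^d$ *admissible* if
$$\int\cos(\omega(x_j-z_j))\,d\mu(x)\ge0\qquad(\omega\in\Omega,\ j\le d),\tag{7}$$
$$\int\operatorname{Re}G\Big(\frac{x-z}{\rho_0}\Big)d\mu(x)\ge0\qquad(G\in\mathcal G).\tag{8}$$
The admissible set is compact. Let $T(\mu)$ be the lexicographically first admissible minimizer of
$$\mathcal A(z)=\max_{G\in\mathcal G}\Big|\int\operatorname{Im}G\Big(\frac{x-z}{\rho}\Big)d\mu(x)\Big|,$$
and let $T(\mu)=0$ if no point is admissible.

These integrals depend on $\mu$ only through the averages of the sines and cosines of $\omega x_j$, $\langle\nu_l,x\rangle/\rho_0$ and $\langle\nu_l,x\rangle/\rho$. Hence, for $R\ge1$, $T$ is a closed-form center of size
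$$2d|\Omega|+4M\le K_1\big[(2de^k)^{C_2}+d\log2R\big].\tag{9}$$
Here $C_2\ge1$ is absolute and $K_1$ depends only on $\varepsilon_0$.

**Theorem IV.4:** Let $R\ge1$ and $\varepsilon\le\varepsilon_0$. For every $P\in\mathcal P$ and every $\varepsilon$-contamination $\mu$ of $P$,
$$|T(\mu)-\theta(P)|\le81\,\frac{\varepsilon\rho}{k}+120\,\frac{\sqrt d}{\rho}.$$
The second term can be omitted when $P\in\mathcal S$.

*Proof:* Write $\theta=\theta(P)$, and let $\theta+Z$ have law $P$. We use repeatedly that $1-\cos s\le|s|$, and that for $|g|\le1$,
$$\int g\,dP\ge1-\zeta\quad\Longrightarrow\quad\int g\,d\mu\ge1-2\varepsilon-\zeta\ge20\lambda-\zeta.\tag{10}$$

For any scale $r\ge\rho_0$, Lemma IV.2 and $\operatorname{Cov}Z\preceq I$ give
$$\mathbb E|S_v(Z/r)-\langle v,Z\rangle/r|\le\frac{3|v|\sqrt d}{2r^2},\qquad\mathbb E|S_v(Z/r)|\le\frac{2|v|}r.\tag{11}$$
Let $|u|=1$, $0\le\tau\le\pi\sqrt d/\lambda$ and $x_\tau=(Z+\tau u)/r$. Then $\mathbb E|x_\tau|^2=(\mathbb E|Z|^2+\tau^2)/r^2\le10\lambda^2$. Lemma IV.2, followed by integration in $\tau$, yields
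$$\mathbb E[1-\partial_uS_u(x_\tau)]\le\lambda,\qquad\mathbb E|S_u(x_\tau)-\tau/r|\le\frac{2+\lambda\tau}r.\tag{12}$$

*Step 1: $\theta$ is admissible.* We have $\mathbb E\cos(\omega Z_j)\ge1-\lambda$. By (11), $\mathbb E\cos S_v(Z/\rho_0)\ge1-2\lambda^2$ for $|v|\le k$. Now (10) and (6) give (7) and (8).

*Step 2: admissible points are close to $\theta$.* Let $z$ be admissible, and suppose that $s=|\theta_j-z_j|\ge\pi/\lambda$. The largest $\omega\in\Omega$ with $\omega s\le\pi$ satisfies $|\omega s-\pi|\le\pi\lambda$. The $P$-average of $\cos(\omega(x_j-z_j))$ is then at most $-1+5\lambda$. By (10), applied to the negative of this function, (7) fails. Writing $\theta-z=tu$ with $t\ge0$ and $|u|=1$, we conclude that $t\le\pi\sqrt d/\lambda$.

Suppose next that $t\ge\pi\rho_0/k$. Put $v=(\pi\rho_0/t)u$, so that $|v|\le k$. By (12) with $r=\rho_0$,
$$\mathbb E|S_v(x_t)-\pi|\le2\pi/t+\pi\lambda\le4\lambda.$$
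For the $G$ that approximates $e^{iS_v}$, the integral in (8) is then at most $-16\lambda+\eta<0$. Hence $t<\pi\rho_0/k$.

*Step 3: the minimizer is closer still.* Take $z=T(\mu)$, $r=\rho$ and $v=ku/10$, and let $G$ approximate $e^{iS_v}$. For $0\le\tau\le t$, (12) and Step 2 give
$$\mathbb E|S_v(x_\tau)|\le\tfrac1{10}\big(2\lambda^2+(1+\lambda)\pi\big)<0.34.$$
Since $ab\ge a+b-1$ for $a,b\le1$, it follows that
$$\mathbb E[\cos S_v(x_\tau)\,\partial_uS_u(x_\tau)]\ge1-0.34-\lambda\ge0.61.$$
As $\eta\le0.01$, the function $\varphi(\tau)=\mathbb E\operatorname{Im}G(x_\tau)$ has derivative at least $(0.061k-\eta)/\rho\ge k/(20\rho)$ on $[0,t]$.

Put $\beta=\max_{G\in\mathcal G}|\mathbb E\operatorname{Im}G(Z/\rho)|$. Every member of $\mathcal G$ is bounded by $1.01$, so
$$(1-\varepsilon)\Big(\frac{kt}{20\rho}-\beta\Big)-1.01\varepsilon\le\mathcal A(z)\le\mathcal A(\theta)\le(1-\varepsilon)\beta+1.01\varepsilon.$$
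Therefore $t\le(81\varepsilon+40\beta)\rho/k$.

It remains to bound $\beta$. Each $\operatorname{Im}G$ is odd, so $\beta=0$ when $P\in\mathcal S$. In general, take $G$ and $v$ as in (6). The function $\operatorname{Im}G-\sin S_v$ vanishes at $0$, and its second directional derivatives are at most $\eta$. Since $\mathbb EZ=0$, its mean at $Z/\rho$ is at most $\eta d/(2\rho^2)$ in absolute value. By (11) and $|\sin s-s|\le s^2/2$,
$$|\mathbb E\sin S_v(Z/\rho)|\le\frac{3k\sqrt d+k^2}{2\rho^2}.$$
Thus $\beta\le3k\sqrt d/\rho^2$, which completes the proof. ∎

*Proof of (5):* Take $C=2C_2$ and $k=\min\{\sqrt d,(\log N)/(2C_2)\}$. If $K$ is large enough, then $k\ge1$ and the size (9) is at most $N$. Moreover, $L_0:=\varepsilon\sqrt d/k\le2C_2L$.

For $\mathcal S$, choose $\rho=\rho_0$. The bias is at most $81L_0/\lambda^2$.

For $\mathcal P$, choose $\rho=\max\{\rho_0,(k\sqrt d/\varepsilon)^{1/2}\}$. The bias is at most $81L_0/\lambda^2+201\sqrt{L_0}$. ∎

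For symmetric populations, the gain begins at much smaller sizes. Split the coordinates into blocks of at most $m\le d$ coordinates. Apply Theorem IV.4 in each block, with $\rho=\rho_0$ and $k$ equal to the square root of the block size. The resulting center has size $O(d(e^{O(\sqrt m)}+\log2R))$ and bias $O(\varepsilon\sqrt{d/m})$, with constants depending on $\varepsilon_0$.

### D. The Lower Bound

We use Pisier's inequality in its Gaussian form [11, Ch. 2]; see also [13]. Let $Z_1,Z_2$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\Psi$ be a measurable map into a real normed space of dimension at most $N$, where $N\ge2$, and suppose that $\|\Psi\|\le1$. Then
$$\mathbb E_{Z_2}\big\|\mathbb E_{Z_1}[\Psi(Z_1)\langle Z_1,Z_2\rangle]\big\|\le C_0\log N,\tag{13}$$
with $C_0$ absolute. Write $\gamma_a=\mathcal N(a,I)$ and $\Gamma=1+\sqrt d/\log N$.

**Lemma IV.5:** There is an absolute constant $C_1\ge1$ with the following property. For every $\psi$ of size $N\ge2$ and every $t>0$, there are $a,b\in\mathbb R^d$ with
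$$|a|,|b|\le4t,\qquad|a-b|\ge t/2,\qquad\Delta_\psi(\gamma_a,\gamma_b)\le C_1t/\Gamma.$$

*Proof:* Consider the bounded functions in $\operatorname{span}(1,\psi_1,\dots,\psi_N)$ that vanish at $0$, normed by their oscillation. This space has dimension at most $N$. Let $\Psi(x)$ be evaluation at $x$, viewed in the dual space. Then
$$\|\Psi(x)\|\le1,\qquad\Delta_\psi(P_1,P_2)=\Big\|\int\Psi\,d(P_1-P_2)\Big\|.$$
The map $F(a)=\int\Psi\,d\gamma_a$ is smooth, with $\partial_vF(a)=\mathbb E[\Psi(a+Z_1)\langle Z_1,v\rangle]$.

We use the Maurey–Pisier rotation [15]. Put $a_s=td^{-1/2}(Z_1\cos s+Z_2\sin s)$. For each $s$, the derivative of $a_s$ is independent of $a_s$ and has law $\mathcal N(0,t^2I/d)$. Apply (13) conditionally on $a_s$ and integrate in $s$. With $a=a_0$ and $b=a_{\pi/2}$, we obtain
$$\mathbb E\|F(a)-F(b)\|\le\frac\pi2\,\frac t{\sqrt d}\,C_0\log N.$$

By Markov's inequality, the norm exceeds eight times this bound with probability at most $1/8$. Likewise, $|a|^2+|b|^2>16t^2$ has probability at most $1/8$. The Paley–Zygmund inequality gives
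$$\Pr\{|a-b|\ge t/2\}=\Pr\{\chi_d^2\ge d/8\}\ge\tfrac13(7/8)^2>\tfrac14.$$
Some outcome therefore has all three good properties. For it we also have $\Delta_\psi(\gamma_a,\gamma_b)\le|a-b|\le8t$, because $\Delta_\psi$ is at most the total variation distance. The smaller of the two bounds is at most $C_1t/\Gamma$. ∎

*Proof of (4):* The mean of an integrable vector-valued function lies in the convex hull of its range. A distribution with finite second moments can thus be replaced by a population with the same integrals of $\Psi$, $x$ and $xx'$. For $\gamma_a$, the replacement can be chosen symmetric about $a$: apply the same fact to $z\mapsto(\Psi(a+z)+\Psi(a-z),zz')$ and symmetrize. By Lemma II.3, it is therefore enough to find two distributions satisfying the conditions of the class, with $\Delta_\psi<\varepsilon$. The bias is then at least half the distance between their means.

For $\mathcal S$, apply Lemma IV.5 with $t=L/(8C_1)$. Then $\Delta_\psi(\gamma_a,\gamma_b)\le\varepsilon/8$ and $|a|,|b|\le\Gamma/4\le\sqrt d\le R$. Hence $B_N(\mathcal S)\ge L/(32C_1)$. This also settles $\mathcal P$ when $L>1$.

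For $\mathcal P$ with $L\le1$, put $p=L/C_1$ and $s=(2p)^{-1/2}$. Apply Lemma IV.5 to $x\mapsto\psi(sx)$ with $t=1/4$. Let
$$P_a=(1-p)\delta_0+p\,\mathcal N(sa,s^2I),$$
where $\delta_0$ is the point mass at $0$, and define $P_b$ in the same way. Since $|a|,|b|\le1$, both second moment matrices are at most $2ps^2I=I$, and both means have norm at most $1$. Furthermore,
$$\Delta_\psi(P_a,P_b)\le\frac{pC_1}{4\Gamma}=\frac\varepsilon4,\qquad|\theta(P_a)-\theta(P_b)|=ps|a-b|\ge\frac18\sqrt{\frac p2}.$$
Thus $B_N(\mathcal P)$ is at least an absolute constant times $\sqrt L\ge(L+\sqrt L)/2$. ∎

## V. APPLICATIONS TO SPD TENSORS

Fix $n\ge2$. We measure errors between $n\times n$ SPD tensors by the Riemannian distance
$$\operatorname{dist}(Q_1,Q_2)=\|\log(Q_1^{-1/2}Q_2Q_1^{-1/2})\|_F.$$
The maps $Q\mapsto A'QA$, with $A$ invertible, are isometries. In this section, all constants depend only on $n$.

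### A. Equivariance and Robustness

The *tKL* center of [1, Eq. (22)] is a weighted harmonic mean $Q^*=(\sum_i w_iQ_i^{-1})^{-1}$. Before normalization, each weight depends only on $\det Q_i$, which makes the center $SL(n)$-equivariant.

The outlier $\operatorname{diag}(1/\tau,\tau,1,\dots,1)$ therefore keeps the same weight as $\tau\to\infty$. It drives an entry of $(Q^*)^{-1}$ to infinity, so the bias is infinite. The robustness proof of [1] does not apply here, because the normalizer of *tKL* does not come from a fixed norm of the gradient. No other closed form avoids the problem.

**Theorem V.1:** Let $T$ be an $SL(n)$-equivariant closed-form center of any size. For every population $P$ and every $0<\varepsilon<1$,
$$\sup_H\operatorname{dist}\big(T((1-\varepsilon)P+\varepsilon H),T(P)\big)=\infty.$$

*Proof:* Fix $b>0$ and an integer $m>\varepsilon^{-N}$. The $SL(n)$-orbit of $T(P)$ is unbounded. We can therefore choose $m$ transforms of $P$ whose centers are pairwise more than $2b$ apart. By Lemma II.2, two of them have contaminations with the same center. One of these two centers has been moved by more than $b$. Equivariance transfers this contamination back to $P$. ∎

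### B. Optimal Centers on a Bounded Range

Suppose that the population lies within distance $1$ of an unknown tensor $\Theta$, where $\operatorname{dist}(I,\Theta)\le R$. Let $E_N$ be the infimum, over centers of size $N$, of the worst-case distance from $\Theta$ to the center of an $\varepsilon$-contamination. Put
$$h=\sqrt{n(n^2-1)/12}.$$

**Theorem V.2:** There is a constant $C$ such that the following holds for $N\ge1$, $R\ge1$ and $0<\varepsilon\le1/2$. With $\Lambda=N\log\frac1\varepsilon-C(N+\log\frac1\varepsilon+\log2R)$,
$$R-\frac{N\log(1/\varepsilon)}h-C\log2R\ \le\ E_N\ \le\ \Big(R-\frac\Lambda h\Big)_++7.\tag{14}$$

*Proof:* By the polar integration formula [16], the volume $V(r)$ of a ball of radius $r$ is proportional to
$$\int_{t\in\mathbb R^n,\ |t|\le r}\ \prod_{i<j}\sinh\frac{|t_i-t_j|}2\,dt.$$
For $t_1\ge\dots\ge t_n$, we have $\frac12\sum_{i<j}|t_i-t_j|=\langle t,\varrho\rangle$, where $\varrho_i=(n+1-2i)/2$ and $|\varrho|=h$. This gives the upper bound below. Integrating near $(r-1)\varrho/h$ for large $r$ gives the lower bound:
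$$V(r)\le C_3(1+r)^ne^{hr}\quad(r\ge0),\qquad V(r)\ge c_3e^{hr}\quad(r\ge1).\tag{15}$$

*Lower bound.* A maximal $1$-separated subset of the ball of radius $R$ about $I$ has at least $V(R)/V(1)$ points. Apply Lemma II.2 to the corresponding point masses. If a center has worst-case error $E$, at least $\varepsilon^NV(R)/V(1)$ of these points lie within $E$ of a single output. Comparison of volumes yields
$$\varepsilon^N\,\frac{V(R)}{V(1)}\le\frac{V(E+1/2)}{V(1/2)}.$$
If $E\le R$, the claim follows from (15) by taking logarithms. If $E>R$, it is immediate.

*Upper bound.* If $\Lambda\le0$, use the constant center $I$. Otherwise put $r=\min(R,\Lambda/h)$, and let $\Pi$ be the nearest-point projection onto the closed ball of radius $r$ about $I$. The space has nonpositive curvature, so $\Pi$ is $1$-Lipschitz [17, Prop. II.2.4]. It moves $\Theta$ by at most $R-r$.

Let $\mathcal Z$ be a maximal $1$-separated subset of this ball, so that $|\mathcal Z|\le V(r+1/2)/V(1/2)$. Let $z(Q)$ be the first nearest point of $\mathcal Z$ to $\Pi(Q)$, in a fixed order. For $z\in\mathcal Z$, let $\mathcal N_z$ be the set of points of $\mathcal Z$ within distance $3$ of $z$. Then $|\mathcal N_z|\le s:=\lfloor V(7/2)/V(1/2)\rfloor$.

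Choose independent uniform vectors $c_z\in[0,1]^N$, and put $\mathcal K_z=\operatorname{conv}\{c_y:y\in\mathcal N_z\}$. Call a pair $z_1,z_2$ with $\operatorname{dist}(z_1,z_2)>6$ *bad* if $\mathcal K_{z_1}$ and $\mathcal K_{z_2}$ are within $2\varepsilon$ in the maximum norm.

We bound the probability of this event. The sets $\mathcal N_{z_1}$ and $\mathcal N_{z_2}$ are disjoint. Fix convex weights on each. One weight is at least $1/s$, so the difference of the two convex combinations has independent coordinates with density at most $s$. Its maximum norm is thus at most $3\varepsilon$ with probability at most $(6s\varepsilon)^N$. Each simplex of weights has an $\ell_1$-net of mesh $\varepsilon/2$ with at most $(5/\varepsilon)^s$ points. Hence a pair is bad with probability at most
$$p=(5/\varepsilon)^{2s}(6s\varepsilon)^N.$$

Each such event involves at most $2s$ vectors, and each vector is involved in at most $s|\mathcal Z|$ events. The Lovász local lemma [18] states that events of probability at most $p$ can all be avoided if each is independent of all but $D$ others and $ep(D+1)\le1$. Here it suffices that $2eps^2|\mathcal Z|\le1$. By (15) and $hr\le\Lambda$, this holds once $C$ is large enough. Fix vectors for which no pair is bad.

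Define $\psi(Q)=c_{z(Q)}$. Let $\Phi$ return the first $z\in\mathcal Z$ for which the summary belongs to
$$(1-\varepsilon)\mathcal K_z+\varepsilon[0,1]^N,$$
and return $I$ if there is none. Every clean tensor $Q$ has $z(Q)\in\mathcal N_{z(\Theta)}$, so $z(\Theta)$ qualifies. If $z$ also qualifies, then $\mathcal K_z$ and $\mathcal K_{z(\Theta)}$ are within $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Since no pair is bad, $\operatorname{dist}(z,z(\Theta))\le6$. The error is therefore at most $6+1+(R-r)$. ∎

Every *t*-center of tensors has size $n(n+1)/2+1$. By (14), its worst-case error at fixed $\varepsilon$ is at least $R-O(\log2R)$, which to first order is the error of ignoring the data.

In contrast, the least size that keeps the error at most $7$ is
$$(h+o(1))\,\frac R{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0\text{ and }R/\log(1/\varepsilon)\to\infty.$$
For the $3\times3$ tensors of diffusion imaging, $h=\sqrt2$.

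## VI. CONCLUSION

We have turned the qualitative robustness of the *t*-center into a sharp bias formula and determined how far other closed-form centers can improve on it. For populations with bounded covariance in $\mathbb R^d$, the dimension enters the optimal bias through $\sqrt d/\log N$, once $N\ge\mathrm{poly}(d)\log2R$. For SPD tensors with $n\ge2$, exact $SL(n)$ equivariance rules out finite bias. On a bounded range, each average is worth asymptotically $h^{-1}\log(1/\varepsilon)$ units of Riemannian distance as $\varepsilon\to0$.

The constructions assume known bounds on the spread and location of the clean data. Their frequencies and code vectors are obtained probabilistically, and we do not claim that the final map $\Phi$ can be evaluated in polynomial time. Efficient versions, and the exact order of the bias when $N$ is close to $d$, remain open.
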